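# The Price of Discarding Adam's Second Moment in Noise-Dominated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Adaptive Signum (BAS) stores no element-wise second moment, yet it is reported to train like AdamW under AdamW's hyperparameters. We explain this and determine its cost. We work in the small-step limit where noise dominates each gradient entry, for smooth nonconvex losses with bounded gradients. Under Gaussian noise with slowly varying levels, Adam, Signum, Lion and large-block BAS all follow **one preconditioned recursion**, pathwise, uniformly in the dimension and at fixed momentum coefficients. They differ by a learning-rate factor and by an extra noise, which multiplies each coordinate's noise variance by a constant, the *price*. For BAS the factor is $\sqrt{2/\pi}$. Its price is $1.098$ at $\beta_1=0.9$ and decreases to $\frac{\pi}{2}\ln 2\approx1.089$. Signum has the same limiting price under any additive noise with bounded eighth moments, for a range of long momentum windows.

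We also prove a matching lower bound. Consider independent Gaussian noise and any update computed from the momentum and $N$ exact linear statistics of the $d$ noise variances. If the update has Adam's preconditioner and $\beta_1\ge0.9$, the least average excess price is **exactly $1-N/d$ times that of Signum**.

## 1. Introduction

Adam (Kingma & Ba, 2015) spends half of its state on a second moment that normalizes each coordinate separately. Experiments suggest that much of this effect survives if one simply takes the sign of the momentum (Kunstner et al., 2023; Zhao et al., 2025). Zhou et al. (2026) go further with BAS, which multiplies that sign by one scalar per tensor. They report AdamW-level results on models with up to 32B parameters, without retuning.

Their convergence theorem does not compare BAS with Adam, and they leave a guarantee of hyperparameter transfer open. They also present block size as a continuum between Adam and Signum. This raises two questions. In what sense does BAS follow Adam? What is the best performance possible with $N$ second-moment statistics instead of $d$?

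Existing limit theorems do not answer them. Malladi et al. (2022) treat Adam in fixed dimension, with momentum coefficients tending to one. Xiao et al. (2025) treat SignSGD in high dimension, but without momentum and for linear regression. Their extension to Adam is heuristic.

We answer both questions in the noise-dominated regime. Each optimizer has a *gain* $\kappa$, which converts learning rates, and a *price* $\Pi$, which converts batch sizes.

*Table 1.* **Gain and price under Gaussian noise.** Ideal Adam divides each gradient entry by its true noise level.

| Optimizer | Element-wise state | Gain $\kappa$ | Price $\Pi$ |
|---|---|---|---|
| Ideal Adam | exact variances | 1 | 1 |
| Adam, $\beta_2=0.999$ | $m,v$ | $1\pm0.002$ | $\le1.003$ |
| SignSGD | none | 0.798 | 1.571 |
| Signum, $\beta_1=0.9$ | $m$ | 3.48 | 1.098 |
| BAS, large blocks, $\beta_1=0.9$ | $m$ | 0.798 | 1.098 |
| Lion, $(0.9,0.99)$ | $m$ | 6.73 | 1.015 |

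The main results, all within this regime, are:

- **A common trajectory.** Under Gaussian noise with slowly varying levels, each optimizer in Table 1 is ideal Adam plus an uncorrelated noise that does not depend on the loss (Theorem 3.4).
- **A distribution-free constant.** With additive noise, bounded eighth moments and suitably long momentum, Adam has price $1$ and Signum has price $\frac\pi2\ln2$ (Theorem 3.7).
- **The exact memory tradeoff.** For independent Gaussian noise and $\beta_1\ge0.9$, we find the least price of Adam's preconditioner given the momentum and $N$ exact linear variance statistics (Theorem 3.8).
- **Rules that read the current gradient.** Lion escapes that bound. In the long-momentum limit, however, bounded rules of this kind can beat $\frac\pi2\ln2$ only by losing Adam's preconditioner for some noise law (Theorem 3.9).

**Paper Organization.** Section 2 defines the setting, Section 3 states the results, and Section 4 compares them with reported experiments. Related works are in Appendix A and proofs in Appendices B–D.

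## 2. The Proposed Framework

### 2.1. Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ from the stochastic gradients

$$g_t=\eta\nabla f(x_t)+\sigma(x_t)\odot\xi_t. \tag{1}$$

The vectors $(\xi_t)_{t\in\mathbb Z}$ are i.i.d., with centered unit-variance entries and correlation matrix $R$. The noise levels $\sigma_j$ are positive. The optimizers in Table 1 ignore the overall scale of the gradient, so (1) describes a batch size proportional to $\eta^2$. This is the scaling of Malladi et al. (2022).

An optimizer with updates $u_t$ runs

$$x_{t+1}=(1-\eta^2\lambda)x_t-\frac{\eta}{\kappa}u_t,\qquad 1\le t\le T:=\lfloor K/\eta^2\rfloor, \tag{2}$$

from a deterministic $x_1$. The constant $K\ge1$ is fixed and $\eta\to0$. **The dimension, loss, noise levels and correlations may all depend on $\eta$.** We omit bias correction and the stabilizer $\epsilon$.

**Notation.** The Euclidean norm is $|x|_2$, and $\|x\|=|x|_2/\sqrt d$. For a random vector, $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$. Expectation given $(\xi_s)_{s\le t}$ is $\mathbb E_t$. We set $\mathrm{Sign}(0)=0$ and $0/0=0$, and write

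$$b_j(x)=\frac{\partial_jf(x)}{\sigma_j(x)},\qquad \bar\alpha=\sqrt{\frac{1-\beta_1}{1+\beta_1}}.$$

### 2.2. Scale-Free Rules

Let $0\le\beta_1\le\beta_2<1$. Each coordinate has a state $s=(m,v)$, which starts at zero and is updated by

$$F(s,g)=\big(\beta_1m+(1-\beta_1)g,\ \beta_2v+(1-\beta_2)g^2\big).$$

By convexity of the square, the state stays in the convex set $\mathcal S=\{(1-\beta_2)m^2\le(1-\beta_1)v\}$.

**Definition 2.1.** A *scale-free rule* is $u_{t,j}=\phi(m_{t-1,j},v_{t-1,j},g_{t,j})$, where $\phi$ is bounded and measurable on $\mathcal S\times\mathbb R$, and:

1. $\phi(cm,c^2v,cg)=\mathrm{Sign}(c)\,\phi(m,v,g)$ for all $c\ne0$.
2. $\phi$ is continuous at almost every point, under the stationary law generated by standard Gaussian inputs.
3. For some $k_0$, the function $h_{k_0}$ is Lipschitz. Here $h_k(s)$ is the expected $k$-th update from state $s$ under standard Gaussian inputs.

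Adam, Signum, SignSGD and Lion are scale-free rules (Appendix B). BAS couples the coordinates of each block $B$. Its update is $\alpha_{t,B}\,\mathrm{Sign}(m_{t,j})$ for $j\in B$, where

$$\alpha_{t,B}^2=\sum_{j\in B}m_{t,j}^2\Big/\sum_{j\in B}v_{t,j}.$$

### 2.3. Gain and Price

Feed a rule pure Gaussian noise $g_t=\sigma\odot\xi_t$, with constant $\sigma$, for all $t\in\mathbb Z$. Call the stationary updates $u^0_t$, and define

$$\kappa_j=\sum_{k\ge0}\mathbb E[u^0_{k,j}\xi_{0,j}],\qquad \Pi_j=\frac1{\kappa_j^2}\sum_{k\in\mathbb Z}\mathrm{Cov}(u^0_{0,j},u^0_{k,j}). \tag{3}$$

The gain measures the response to a small mean gradient, in units of $\sigma_j$. Thus a rule *has Adam's preconditioner* when $\kappa_j$ does not depend on $\sigma$. For a scale-free rule, neither quantity depends on $\sigma$ or $j$.

## 3. Convergence Analysis

**Assumption 3.1** (Smoothness and boundedness). For all $x,y,j$, we have $|b_j(x)|\le K$ and $\|b(x)-b(y)\|\le K\|x-y\|$. Also $|x_{1,j}|\le K$ and $0\le\lambda\le K$.

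**Assumption 3.2** (Gaussian noise with slowly varying levels). The noise is $\xi_t\sim N(0,R)$. The functions $\ell_j=\ln\sigma_j$ satisfy

$$\sqrt d\,|\nabla\ell_j(x)|_2\le K,\qquad \sqrt d\,|\nabla\ell_j(x)-\nabla\ell_j(y)|_2\le K\|x-y\|,\qquad \|R\|_{\rm op}\sup_{j,x}|\nabla\ell_j(x)|_2^2\to0.$$

Constant levels satisfy this for every $R$. When $\|R\|_{\rm op}=o(d)$, the third condition follows from the first. The levels may then depend on smooth averages over the coordinates.

**Assumption 3.3** (Large blocks, needed only for BAS). We have $1/K\le\sigma_j\le K$ and $\varrho:=\max_B\|R_B\|_{\rm op}/|B|=o(\eta^2)$, where $R_B$ is the restriction of $R$ to $B$.

We compare each optimizer with the recursion

$$y_{t+1}=y_t-\eta^2\big(b(y_t)+\lambda y_t\big)-\eta(\xi_t+\zeta_t),\qquad y_1=x_1, \tag{4}$$

which uses the same noise $\xi_t$ as (1). The case $\zeta=0$ is ideal Adam. Over $T$ steps, its accumulated noise has size of order one in every coordinate.

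**Theorem 3.4** (Common trajectory). *Fix $\beta_1,\beta_2$ and a scale-free rule with gain $\kappa>0$ and price $\Pi$. Under Assumptions 3.1–3.2,*

$$\max_{t\le T+1}\mathbb E\|x_t-y_t\|^2\to0. \tag{5}$$

*Here $\zeta_t$ is a stationary martingale difference sequence, determined by the rule and by $\xi$ alone. It is uncorrelated with every entry of every $\xi_s$, and $\mathbb E\zeta_{t,j}^2=\Pi-1$.*

*If Assumption 3.3 also holds, then BAS satisfies (5) with $\kappa=\sqrt{2/\pi}$ and the same $\zeta$ as Signum.*

To state the constants, put

$$p_n=\binom{2n}{n}4^{-n},\qquad \omega_n=\bar\alpha^2\,\frac{1+\beta_1^n}{1-\beta_1^n},\qquad w_n=\frac{p_n\,\omega_{2n+1}}{2n+1}.$$

**Proposition 3.5.** *Signum has gain $\sqrt{2/\pi}/\bar\alpha$ and price*

$$\Pi_{\rm S}=\bar\alpha^2\sum_{k\in\mathbb Z}\arcsin\beta_1^{|k|}=1+\sum_{n\ge1}w_n.$$

*This decreases from $\pi/2$ at $\beta_1=0$ to $\frac\pi2\ln2$ as $\beta_1\to1$. For $\beta_2>1/2$, Adam satisfies*

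$$(3-2\beta_2)^{-1/2}\le\kappa\le(2\beta_2-1)^{-1/2},\qquad 1\le\Pi\le(2\beta_2-1)^{-1}.$$

The price is a batch-size factor. Multiply the batch size by $\Pi$ and divide the learning rate by $\sqrt\Pi$, keeping the per-step weight decay. This replaces $(\eta,f,\lambda)$ by $(\eta/\sqrt\Pi,\Pi f,\Pi\lambda)$. Recursion (4) then has the drift and the per-coordinate noise variance of ideal Adam at the original batch size. Correlations between coordinates can still differ, but they do not enter the following regret identity.

**Corollary 3.6.** *In Theorem 3.4, let the levels $\sigma_j\le K$ be constant and let $\lambda=0$. For $\|x^*\|\le K$, put $V(x)=\frac1{2d}\sum_j\sigma_j(x_j-x_j^*)^2$. Then*

$$\frac{\eta^2}d\sum_{t\le T}\mathbb E\langle\nabla f(x_t),x_t-x^*\rangle+\mathbb EV(x_{T+1})=V(x_1)+\Pi\,\frac{K}{2d}\sum_j\sigma_j+o(1).$$

With longer momentum, the noise need not be Gaussian. It may be skewed, discrete and arbitrarily dependent across coordinates.

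**Theorem 3.7** (Distribution-free price). *Let Assumption 3.1 hold, with constant $\sigma$ and $\mathbb E\xi_{t,j}^8\le K$. Suppose that $\varepsilon=1-\beta_1$ satisfies $\eta^2/\varepsilon\to0$ and $\varepsilon/\eta\to0$.*

1. *Adam with $\varepsilon/K\le1-\beta_2\le\varepsilon$ satisfies (5) with $\kappa=1$ and $\zeta=0$.*
2. *Signum satisfies (5) with $\kappa=2/\sqrt{\pi\varepsilon}$ and a martingale difference sequence $\zeta$ determined by $\beta_1$ and $\xi$. Uniformly in $i,j$, we have $\mathbb E[\zeta_{t,j}\xi_{t,i}]\to0$ and $\mathbb E\zeta_{t,j}^2\to\frac\pi2\ln2-1$.*

We now ask whether a better use of the same memory exists. Consider any measurable rule

$$u_t=\Phi(m_t,A\sigma^2),\qquad A\in\mathbb R^{N\times d},\quad N\le d, \tag{6}$$

where $\sigma^2=(\sigma_j^2)_j$. The rule sees the whole momentum vector and $N$ exact statistics of the variances. These statistics idealize block averages, row and column averages, or any other linear sketch of $v$, as $\beta_2\to1$.

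**Theorem 3.8** (Exact memory tradeoff). *Let $\xi_t\sim N(0,I)$, and let the updates (6) be square-integrable at noise levels $\sigma^*$. Suppose that every $\kappa_j$ is positive and constant for $\sigma$ near $\sigma^*$. Let $\bar\Pi=\frac1d\sum_j\Pi_j$, evaluated at $\sigma^*$.*

1. *For every $\beta_1$, we have $\bar\Pi\ge1+\sum_{n\ge1}w_n(1-N/d)^n$. This bound tends to $\Pi_{\rm S}$ as $N/d\to0$.*
2. *For $\beta_1\ge0.9$,*
$$\bar\Pi\ \ge\ 1+\Big(1-\frac Nd\Big)(\Pi_{\rm S}-1).$$
*Equality holds for the rule that uses $m_j/\sigma_j$ on $N$ coordinates and Signum on the others.*
3. *Both bounds are stable. Given $r,\delta\in(0,1)$, there is $\delta'=\delta'(r,\delta,\beta_1)>0$ with the following property. Replace constancy by $|\kappa_j(\sigma)/\kappa_j(\sigma^*)-1|\le\delta'$ on the box $\max_i|\sigma_i^2/\sigma_i^{*2}-1|\le r$. Then the bounds hold with $\delta$ subtracted.*

So, for $\beta_1\ge0.9$, no way of sharing $N$ statistics improves on giving them to $N$ individual coordinates. Large-block BAS has $N=o(d)$, and its price is the optimal value for that budget.

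Finally, we let the rule read the current gradient. For a noise law $P$, let $G(P)$ be the derivative at $\mu=0$ of the stationary mean update, when the inputs are $\mu$ plus i.i.d. noise from $P$.

**Theorem 3.9.** *For each $\beta_1$, let $u_t=\phi_{\beta_1}(m_{t-1},g_t)$ be a measurable scalar rule with $|\phi_{\beta_1}|\le1$. Suppose there is $c>0$ such that*

$$\bar\alpha\,G(P)\to c/\mathrm{sd}(P)\qquad\text{as }\beta_1\to1,$$

*whenever $P$ is $N(0,1)$ convolved with a symmetric law on at most three points. Then the price under $N(0,1)$ noise satisfies $\liminf\Pi\ge\frac\pi2\ln2$. Signum meets the hypothesis and attains the bound.*

The factor $\bar\alpha$ says that $u_t/\kappa=O(\bar\alpha)$, which is the typical size of Adam's update under pure noise.

## 4. Comparison with Reported Experiments

We ran no experiments. Table 1 evaluates the formulas of Appendix B.

**Hyperparameter transfer.** The BAS scale concentrates at $\bar\alpha$ (Lemma C.3), which cancels the dependence of Signum's gain on $\beta_1$. What remains is a learning-rate factor of about $0.8$ relative to Adam. Consecutive learning rates in the grid of Zhou et al. (2026) differ by a factor of about three, so the grid would hardly resolve it.

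**Update scales.** At $\beta_1=0.9$ we have $\bar\alpha=0.229$, and Zhou et al. report block scales close to $0.2$ in their Appendix B.5. The agreement is not complete. For $\beta_2$ near one, the model gives a ratio of $\sqrt{\pi/2}\approx1.25$ between the BAS scale and Adam's mean absolute update. They describe this ratio as near one.

## 5. Conclusion and Future Work

In the noise-dominated limit, the sign of the momentum supplies Adam's element-wise preconditioner without storing it. At $\beta_1=0.9$ and under Gaussian noise, the cost is 9.8% more noise variance per coordinate. For independent coordinates, rules of the form (6) that keep the preconditioner can remove only the fraction $N/d$ of this cost.

**Limitations and Future Work.** The trajectory theorems are asymptotic, and we give no rate for (5). They do not cover signal-dominated coordinates, correlations that change during training, or quantized states. Assumption 3.3 needs the effective size of each block to be much larger than the number of steps, which strong correlations can prevent. The lower bounds concern the stated classes of rules. They do not apply to RMSProp, for example, which spends its only buffer on $v$.

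## A. Related Works

### A.1. Sign-Based and Coarse-Grained Optimizers

Signum is due to Bernstein et al. (2018) and Lion to Chen et al. (2023). Balles & Hennig (2018) interpret Adam as a sign update with variance adaptation. Orvieto & Gower (2025) find empirically that Signum closes most, but not all, of the gap between SGD and Adam. Adafactor (Shazeer & Stern, 2018), Adam-mini (Zhang et al., 2025) and BAS motivate the class (6).

### A.2. Limiting Dynamics

Besides the works in Section 1, Compagnoni et al. (2025) and Wang et al. (2026) study SDE models of SignSGD. Kim et al. (2026) derive its scaling laws and conjecture that Adam shares them. Their model lies outside our assumptions, so we do not settle that conjecture. Dereich & Jentzen (2024) analyze Adam at fixed momentum coefficients through an averaged vector field. Kosson et al. (2024) compute effective update sizes of AdamW and Lion in a random-walk model, a precursor of our gain. We know of no earlier trajectory comparison of Adam and Signum that is uniform in the dimension, and of no earlier bound like Theorem 3.8.

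### A.3. Techniques

The martingale decomposition comes from Gordin (1969) and is standard in stochastic approximation (Benveniste et al., 1990). Splitting a nonlinearity into a gain and an uncorrelated distortion goes back to Bussgang (1952). The arcsine law is classical (Van Vleck & Middleton, 1966). The same arcsine sum governs the efficiency of the median for autoregressive data (Gastwirth & Rubin, 1975), so the number $\frac\pi2\ln2$ is not itself new. Appendix D uses higher-order information bounds in the manner of Bhattacharyya (1946), and rare contamination in the manner of Bahadur & Savage (1956).

## B. Detailed Analysis of Optimizer Characteristics

**Checking Definition 2.1.** Signum is $\mathrm{Sign}(m_t)$, and SignSGD is its case $\beta_1=0$. Lion is the sign of a convex combination of $m_{t-1}$ and $g_t$. Adam is $m_t/\sqrt{v_t}$, with $\beta_2>0$. Boundedness on $\mathcal S\times\mathbb R$ and conditions 1–2 are immediate.

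For a rule that ignores $v$, the function $h_2$ is a Gaussian convolution of a bounded function, hence Lipschitz. For Adam, symmetry gives

$$h_3(m,v)=\beta_1^3m\,\mathbb E(\beta_2^3v+Q)^{-1/2},$$

where $Q$ is at least a positive multiple of a $\chi^2_3$ variable. On $\mathcal S$, both partial derivatives are bounded by a multiple of $\mathbb EQ^{-1/2}+\mathbb EQ^{-1}<\infty$.

**Proof of Proposition 3.5.** Let $u^0_t=\mathrm{Sign}(\sum_{k\ge0}c_k\xi_{t-k})$, with $c_k\ge0$ and $\sum c_k=1$. Let the filtered noise have variance $\varsigma^2$ and autocorrelations $\rho_k$. Gaussian regression and the arcsine law give

$$\kappa=\sqrt{2/\pi}\,/\varsigma,\qquad \Pi=\varsigma^2\sum_{k\in\mathbb Z}\arcsin\rho_k.$$

For Lion in Table 1, $\varsigma^2\approx0.01407$ and $\rho_k\approx0.3504\cdot0.99^{|k|-1}$ for $k\neq0$. For Signum, $\varsigma=\bar\alpha$ and $\rho_k=\beta_1^{|k|}$. The expansion $\arcsin x=\sum_np_nx^{2n+1}/(2n+1)$ gives the second formula for $\Pi_{\rm S}$.

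Writing $\beta_1=e^{-2a}$ gives $\omega_n=\tanh a/\tanh na$. Its logarithmic derivative in $a$ is $2/\sinh2a-2n/\sinh2na\ge0$. Hence $\omega_n$ decreases to $1/n$ as $\beta_1\uparrow1$, and

$$\Pi_{\rm S}\downarrow\sum_{n\ge0}\frac{p_n}{(2n+1)^2}=\int_0^1\frac{\arcsin x}x\,dx=\frac\pi2\ln2. \tag{7}$$

For Adam, put $c_k=(1-\beta_1)\beta_1^k$, $\theta=1-\beta_2$ and $Y=\sum_{k\ge0}c_kv_k^{-1/2}$. The $v_k$ depend only on the magnitudes of the inputs. Averaging over the signs and using stationarity gives $\kappa=\mathbb E[\xi_0^2Y]$ and $\kappa^2\Pi=\mathbb E[\xi_0^2Y^2]$.

Let $\tilde{\mathbb E}$ be expectation weighted by $\xi_0^2$, under which $\xi_0^2$ is $\chi^2_3$. Then $v_k$ is a weighted sum of independent $\chi_1^2$ variables. The weights are at most $\theta$ and have total $M_k\in[1,1+2\theta]$. Concavity of the logarithm gives $\tilde{\mathbb E}e^{-\tau v_k}\le(1+2\theta\tau)^{-M_k/(2\theta)}$. Integrating over $\tau>0$ gives $\tilde{\mathbb E}v_k^{-1}\le(M_k-2\theta)^{-1}$.

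Put $Y_*=\sum c_kM_k^{-1/2}\in[(1+2\theta)^{-1/2},1]$. The inequalities of Jensen and Minkowski yield

$$Y_*\le\kappa\le(\tilde{\mathbb E}Y^2)^{1/2}\le Y_*(1-2\theta)^{-1/2}.$$

Both claims for Adam follow. ∎

## C. Convergence Proofs

Constants $C,c>0$ and all $o(\cdot)$ terms are uniform in time, coordinate and dimension. Three auxiliary lemmas follow the first proof.

### C.1. Proof of Theorem 3.4

Put $L=\lceil\eta^{-1/2}\rceil$. For BAS, let $\phi,u_t,\kappa$ denote the quantities of Signum. The BAS step is then $(\eta/\kappa)(u_t+r_t)$, where $r_{t,j}=(\alpha_{t,B}/\bar\alpha-1)u_{t,j}$. For a scale-free rule, put $r_t=0$.

The updates are bounded. So $|x_{t,j}|\le C/\eta$, and each coordinate moves by at most $C\eta$ per step. By Lemma C.1, it suffices to show $\max_n\|e_n\|_*\to0$, where

$$e_n=\eta\sum_{t\le n}\Big(\frac{u_t+r_t}\kappa-\xi_t-\zeta_t-\eta\,b(x_t)\Big). \tag{8}$$

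In Steps 1–3 we fix a coordinate and drop its index.

**Step 1: A corrector.** We have $h_{k+1}(s)=\mathbb Eh_k(F(s,\xi))$, and $F(\cdot,g)$ is $\beta_2$-Lipschitz. So the Lipschitz constants of $h_k$, for $k\ge k_0$, decay geometrically. Oddness gives $h_k(0)=0$. Therefore $\psi=\sum_{k\ge1}h_k$ converges locally uniformly, and it is a bounded function plus a Lipschitz function.

Write $D_\delta(m,v)=(e^{-\delta}m,e^{-2\delta}v)$. For $|\delta|\le1$,

$$|\psi(D_\delta s)-\psi(s)|\le C|\delta|(1+|s|). \tag{9}$$

The terms $k\ge k_0$ obey this by the Lipschitz bound. For $k<k_0$, scale invariance turns rescaling the state into replacing $k$ inputs by $N(0,e^{2\delta})$ variables. That changes their law by $O(|\delta|)$ in total variation.

Define

$$H(s,g)=\phi(s,g)+\psi(F(s,g))-\psi(s),\qquad \gamma(s)=\mathbb E[\xi H(s,\xi)].$$

By construction, $\mathbb EH(s,\xi)=0$. Subtracting this identity from $H(s,g)$ shows $|H(s,g)|\le C(1+g^2)$. Hence $\gamma$ is bounded, and for $|a|\le1$,

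$$\mathbb EH(s,\xi+a)=\mathbb E\big[H(s,\xi)e^{a\xi-a^2/2}\big]=a\gamma(s)+O(a^2). \tag{10}$$

Condition 2, stationarity and dominated convergence show inductively that each $h_k$ is continuous at almost every stationary state. The corresponding statement follows for $\psi$, $H$ and $\gamma$.

Let $s^0_{t+1}=F(s^0_t,\xi_t)$ be the stationary state. Put $H^0_t=H(s^0_t,\xi_t)$ and

$$\zeta_t=H^0_t/\kappa-\xi_t.$$

Expanding $\psi$ gives $\mathbb E[\xi_tH_t^0]=\mathbb E\gamma(s_t^0)=\kappa$. The partial sums of $u^0_t$ and of the martingale differences $H^0_t$ differ by $O(1)$ in $L^2$. The covariances of $u_t^0$ are summable, by the decay of $h_k$. Hence $\mathbb E(H^0_t)^2=\kappa^2\Pi$, so $\mathbb E\zeta_t\xi_t=0$ and $\mathbb E\zeta_t^2=\Pi-1$.

For another coordinate $i$, the variable $\xi_{t,i}-R_{ij}\xi_{t,j}$ is independent of the entire $j$-th noise sequence. So $\mathbb E\zeta_{t,j}\xi_{t,i}=0$ as well. Different times are orthogonal by the martingale property.

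**Step 2: Comparison with pure noise.** Put $b_t=b(x_t)$, $\tilde g_t=\xi_t+\eta b_t$, and

$$s_t=\big(m_{t-1}/\sigma(x_t),\ v_{t-1}/\sigma(x_t)^2\big),\qquad \delta_t=\ell(x_{t+1})-\ell(x_t).$$

Then $u_t=\phi(s_t,\tilde g_t)$, $s_{t+1}=D_{\delta_t}F(s_t,\tilde g_t)$ and $|\delta_t|\le C\eta$. For small $\eta$, the recursion keeps every fixed moment of $s_t$ bounded, and

$$|s_{t+1}-s^0_{t+1}|\le\beta_2|s_t-s_t^0|+C\eta(1+|s_t|+\xi_t^2).$$

Thus $s_t-s_t^0\to0$ in $L^2$, uniformly for $t>L$.

Write $H_t=H(s_t,\tilde g_t)$. The law of $(s^0_t,\xi_t)$ is the same for all $t$, $j$ and $\eta$. Almost-everywhere continuity and domination therefore give

$$u_t-u_t^0\to0,\qquad H_t-H^0_t\to0,\qquad\gamma(s_t)-\gamma(s_t^0)\to0 \tag{11}$$

in $L^2$, uniformly for $t>L$.

**Step 3: The residual.** By (10),

$$\begin{aligned}u_t-H_t^0-\kappa\eta b_t={}&[\psi(s_t)-\psi(s_{t+1})]+[\psi(s_{t+1})-\psi(F(s_t,\tilde g_t))]\\&+[H_t-H_t^0-\mathbb E_{t-1}H_t]+\eta b_t[\gamma(s_t)-\gamma(s_t^0)]\\&+\eta b_t[\gamma(s^0_t)-\kappa]+O(\eta^2).\end{aligned}$$

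Multiply by $\eta$ and sum over $t\le n$. Let $\bar\delta=\max_{j,\,t>L}\|\delta_{t,j}\|_{L^4}$. The five brackets contribute as follows.

1. The first telescopes to $O(\eta)$.
2. The second gives $o(1)+C\bar\delta/\eta$, by (9).
3. The third is a martingale with second moment at most $\eta^2\sum_t\mathbb E(H_t-H_t^0)^2=o(1)$.
4. The fourth gives $o(1)$, by (11).
5. The fifth gives $o(1)$ in $\|\cdot\|_*$, by the mean ergodic theorem and Lemma C.2.

The remainder gives $O(\eta)$. For BAS, Lemma C.3 bounds $\eta\sum_t\|r_t\|_*$ by $o(1)+C\bar\delta/\eta$. Altogether,

$$\max_n\|e_n\|_*\le o(1)+C\bar\delta/\eta. \tag{12}$$

**Step 4: $\bar\delta=o(\eta)$.** Since $\bar\delta\le C\eta$, Lemma C.1 and (12) already give $\|x_t\|_*\le C$. Fix $j$ and $t>L$, and put $a=\nabla\ell_j(x_{t-L})$. Assumption 3.2 gives

$$\delta_{t,j}=\langle a,x_{t+1}-x_t\rangle+O(L\eta^2).$$

Let $u'$ be the update at time $t$ computed from the zero state and the inputs $\xi_{t-L},\dots,\xi_t$. It is centered and independent of $a$. As in (11), $\|u'-u^0_t\|_*\to0$. Also $\|r_t\|_*\to0$ by Lemma C.3, and $|\langle a,z\rangle|\le K\|z\|$ for all $z$. Hence

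$$\delta_{t,j}/\eta=-\langle a,u'\rangle/\kappa+o(1)\quad\text{in }L^2.$$

The Hermite expansion writes $\mathrm{Cov}(u')$ as a combination of the entrywise powers $R^{\circ n}$, $n\ge1$. Its coefficients are nonnegative and sum to at most $\sup\phi^2$. Schur's inequality gives $\|R^{\circ n}\|_{\rm op}\le\|R\|_{\rm op}$. Therefore $\mathbb E\langle a,u'\rangle^2\le C\|R\|_{\rm op}\sup|\nabla\ell_j|_2^2\to0$.

Since $\delta_{t,j}/\eta$ is bounded, it also tends to zero in $L^4$. Now (12) completes the proof. ∎

**Lemma C.1** (Stability). *Let $\zeta_t$ be martingale differences with $\|\zeta_t\|_*\le C$. Then $\|y_t\|_*\le C$ and $\max_t\|x_t-y_t\|_*\le C\max_n\|e_n\|_*$.*

*Proof.* The map $\tilde b(x)=b(x)+\lambda x$ is $2K$-Lipschitz, and

$$x_{n+1}-y_{n+1}=-\eta^2\sum_{t\le n}\big(\tilde b(x_t)-\tilde b(y_t)\big)-e_n.$$

Also $\|\eta\sum_{t\le n}(\xi_t+\zeta_t)\|_*\le C$. Both claims follow from Grönwall's inequality, since $\eta^2T\le K$. ∎

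**Lemma C.2** (Averaging). *Suppose that $L\eta^2\to0$, and that $\|x_t-x_s\|$ has a deterministic $o(1)$ bound for $|t-s|\le L$. Let $a_{t,j}$ be uniformly bounded. Suppose that its averages over $L$ consecutive times tend to zero in $L^2$, uniformly. Then $\max_n\|\eta^2\sum_{t\le n}a_t\odot b(x_t)\|_*\to0$.*

*Proof.* Split time into intervals of length $L$, and freeze $b(x_t)$ at the start of each. The total error is $o(1)$, because $b$ is Lipschitz. Since $|b_j|\le K$, each full interval then contributes $o(L\eta^2)$. The last partial interval contributes $O(L\eta^2)$. ∎

**Lemma C.3** (The BAS scale). *Under Assumptions 3.1–3.3, we have $\|r_t\|_*=O(\eta)$ for $t>L$, and $\|r_t\|_*\le C\bar\delta+o(\eta)$ for $t>2L$.*

*Proof.* Choose a block $B$ with probability $|B|/d$, and include this choice in all $L^2$ norms. Let $\langle\cdot,\cdot\rangle_B$ be the inner product averaged over $B$. Put $\nu_t=\sigma(x_t)\odot\xi_t$ and $S_t=\|\sigma(x_t)\|_B^2\ge K^{-2}$. For any vector $a$ determined by the past, Gaussian moment formulas give

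$$\mathbb E_{t-1}\langle\nu_t,a\rangle_B^2\le C\varrho\|a\|_B^2,\qquad \mathbb E_{t-1}\big(\|\nu_t\|_B^2-S_t\big)^2\le C\varrho.$$

Write $f'_t=\nabla f(x_t)$. The map $\nabla f=\sigma\odot b$ is Lipschitz and has bounded entries. For $s<t$,

$$\langle g_t,g_s\rangle_B=\langle\nu_t,g_s\rangle_B+\eta\langle f'_s,\nu_s\rangle_B+\eta\langle f'_t-f'_s,\nu_s\rangle_B+O(\eta^2).$$

The first two terms are $O(\sqrt\varrho)=o(\eta)$ in $L^2$. For the third, use Cauchy–Schwarz and $\|\nu_s\|_B^2\le K^2+|\|\nu_s\|_B^2-S_s|$. This bounds its $L^2$ norm by $C\eta(\eta(t-s)+\varrho^{1/4})$. Including the diagonal, we obtain

$$\langle g_t,g_s\rangle_B=S_t\mathbf 1_{t=s}+(1+|t-s|)\,o(\eta)\quad\text{in }L^2.$$

The increments of $S_t$ are always $O(\eta)$, and are $O(\bar\delta)$ in $L^2$ after time $L$. Now sum against the geometric weights of the two moments. Both

$$\|m_t\|_B^2-\bar\alpha^2S_t\qquad\text{and}\qquad\frac1{|B|}\sum_{j\in B}v_{t,j}-S_t$$

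satisfy the bounds claimed for $r_t$.

Finally, $|\alpha_{t,B}-\bar\alpha|$ is at most $C$ times the sum of the absolute values of these two differences. If the block average of $v_t$ exceeds $S_t/2$, this is algebra. Otherwise it holds because $\alpha_{t,B}$ is bounded. ∎

**Proof of Corollary 3.6.** Expanding the square in (4) gives

$$\mathbb EV(y_{t+1})-\mathbb EV(y_t)=-\frac{\eta^2}d\mathbb E\langle\nabla f(y_t),y_t-x^*\rangle+\frac{\eta^2\Pi}{2d}\sum_j\sigma_j+O(\eta^4).$$

Sum over $t$. Then replace $y_t$ by $x_t$, using (5) and $\|y_t\|_*\le C$. ∎

### C.2. Proof of Theorem 3.7

By scale invariance, take $\sigma_j=1$, so that $g_t=\xi_t+\eta b_t$ in each coordinate. We again bound (8), now with $r_t=0$. Here the constants depend only on $K$.

**Adam.** Put $n_t=\min(t,1/\varepsilon)$ and $\bar v_t=1-\beta_2^t\asymp\varepsilon n_t$. Burkholder's inequality and $\eta\sqrt{n_t}\le1$ give

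$$\|m_t\|_{L^4}+\|v_t-\bar v_t\|_{L^4}\le C\varepsilon\sqrt{n_t}.$$

Cauchy–Schwarz gives $|u_t|\le C\sqrt{\varepsilon n_t}$. The inequality $|u_t|\le|m_t|/\sqrt{\bar v_t}+|u_t|\,|1-v_t/\bar v_t|$ then gives $\|u_t\|_{L^4}\le C\sqrt\varepsilon$. Since $|u_t-m_t|\le|u_t|\,|1-v_t|$,

$$\eta\sum_{t\le T}\|u_t-m_t\|_{L^2}\le C\eta\sum_{t\le T}\sqrt\varepsilon\,(\sqrt\varepsilon+\beta_2^t)\le C\Big(\frac\varepsilon\eta+\frac\eta{\sqrt\varepsilon}\Big)\to0.$$

Finally, $\eta\sum_{t\le n}(g_t-m_t)=\eta\beta_1m_n/\varepsilon$ is $O(\eta/\sqrt\varepsilon)$ in $L^2$. This proves part 1.

**Signum: expansion.** Put $h=\sqrt{2\varepsilon}$ and $z_t=hm_t/\varepsilon$. Then

$$\Delta_t:=z_t-z_{t-1}=h\xi_t+A_t,\qquad A_t=-\varepsilon z_{t-1}+h\eta b_t.$$

We have $\|z_t\|_{L^8}\le C$ and $\|A_t\|_{L^8}\le C\varepsilon$. Let $\chi(0)=0$, and let $\chi'$ be the Mills ratio

$$\chi'(z)=e^{z^2/2}\int_{|z|}^\infty e^{-a^2/2}\,da.$$

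It satisfies $\chi''=z\chi'-\mathrm{Sign}(z)$, where we set $\chi''(0)=0$. Both $\chi'$ and $z\chi'$ are bounded and Lipschitz. With derivatives evaluated at $z_{t-1}$, Taylor's formula gives

$$\chi(z_t)-\chi(z_{t-1})=-\varepsilon\,\mathrm{Sign}(z_{t-1})+h\chi'g_t+\tfrac12\chi''(\Delta_t^2-h^2)+O(|\Delta_t|^3+J_t), \tag{13}$$

where $J_t=\Delta_t^2\mathbf 1\{|z_{t-1}|\le|\Delta_t|\}$.

**Signum: remainders.** We show that the last two terms of (13) have partial sums $O(h^3T)$ in $L^2$. Note that $h\sqrt T\to\infty$. The cubic term is immediate. The quadratic term is a martingale difference of size $O(h^2)$, plus $O(A_t^2)$, so it also obeys the bound.

For $J_t$, put $Y=2(|\xi_t|+1)$ and $q_t=(1+|z_{t-1}|/h)^{-3}$. For small $\eta$, the event defining $J_t$ implies $|z_{t-1}|\le|\Delta_t|\le hY$. The fifth moment of $Y$ then gives $\mathbb E_{t-1}J_t\le Ch^2q_t$.

To bound $\sum q_t$, let $\Lambda(z)=\sqrt{h^2+z^2}$ and

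$$\Gamma_t=\Lambda(z_t)-\Lambda(z_{t-1})-\Lambda'(z_{t-1})\Delta_t\in[0,2|\Delta_t|].$$

Choose $M=M(K)$ such that $\inf_a\mathbb E[(\xi_t-a)^2\mathbf 1_{|\xi_t|\le M}]\ge1/2$. When $|\xi_t|\le M$, we have $\Lambda''\ge cq_t/h$ between $z_{t-1}$ and $z_t$. Hence $\mathbb E_{t-1}\Gamma_t\ge chq_t$.

By telescoping, $\sum\Gamma_t=O(1+h\sqrt T+h^2T)$ in $L^2$. It differs from $\sum\mathbb E_{t-1}\Gamma_t$ by a martingale of size $O(h\sqrt T)$. Thus $\sum q_t=O(hT)$. Since $\sum(J_t-\mathbb E_{t-1}J_t)=O(h^2\sqrt T)$, we get $\sum J_t=O(h^3T)$, as required.

**Signum: conclusion.** Put $W_t=\sqrt{\pi/2}\,\chi'(z_{t-1})$. Sum (13) and multiply by $\eta/(\kappa\varepsilon)=\sqrt{\pi/2}\,\eta/h$. In $L^2$,

$$\frac\eta\kappa\sum_{t\le n}\mathrm{Sign}(z_t)=\eta\sum_{t\le n}W_t(\xi_t+\eta b_t)+O\Big(\frac\eta h+\frac{h^2}\eta\Big).$$

The error tends to zero. Let $z^0_t$ and $W_t^0$ be the stationary versions driven by pure noise. Since $|z_t-z^0_t|\le C\eta/h+\beta_1^t|z^0_0|$, replacing $W_t$ by $W^0_t$ costs $o(1)$. Define $\zeta_t=(W^0_t-1)\xi_t$.

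By the Berry–Esseen theorem, $z_t^0$ converges in law to a standard normal $Z$, uniformly over coordinates. Direct integration gives $\mathbb E\chi'(Z)=\sqrt{2/\pi}$.

Let $a_n$ be the coefficients of $\mathrm{Sign}$ in the orthonormal Hermite basis. The equation for $\chi$ shows that its coefficients are $a_n/n$. The arcsine law says that $\sum a_n^2x^n=\frac2\pi\arcsin x$. So (7) gives $\mathbb E\chi'(Z)^2=\sum a_n^2/n=\ln2$. Consequently,

$$\mathbb EW_t^0\to1,\qquad\mathbb E(W_t^0)^2\to\frac\pi2\ln2.$$

As $W^0_t$ is independent of the noise vector at time $t$, the claimed moments of $\zeta$ follow.

It remains to remove $\eta^2\sum(W_t^0-1)b_t$. The covariance of $W^0$ at lag $k$ is $O(\beta_1^k)$, because $\chi'$ is Lipschitz. The iterates move by $O(\eta\sqrt\varepsilon)$ per step. Take $L=\lceil\varepsilon^{-3/4}\eta^{-1/2}\rceil$, so that $L\varepsilon\to\infty$ and $L\eta\sqrt\varepsilon\to0$. Lemmas C.2 and C.1 finish the proof. ∎

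## D. Optimality Proofs

### D.1. Proof of Theorem 3.8

Rescale the coordinates and the columns of $A$ so that $\sigma^*=\mathbf 1$. Fix $j$. For $s\in\ker A$, the variances $\sigma^2=\mathbf 1+\tau s$ all produce the same statistics. Along this line, the $j$-th update is therefore one fixed function $\varphi(z)$ of

$$z=m/\bar\alpha\sim N(0,\mathrm{diag}\,\sigma^2).$$

**Step 1: Gain and price in the Hermite basis.** Regression gives $\mathbb E[\xi_{0,j}\mid z_k]=\sqrt{1-\beta_1^2}\,\beta_1^kz_{k,j}/\sigma_j$. Hence $\bar\alpha\kappa_j=\mathbb E_\sigma[\varphi(z)z_j/\sigma_j]$. The price is unchanged by scaling $\varphi$, so we normalize $\bar\alpha\kappa_j=1$. Then, for small $\tau$,

$$\mathbb E_\sigma[\varphi(z)z_j/\sigma_j^2]=(1+\tau s_j)^{-1/2}=\sum_{n\ge0}p_n(-s_j\tau)^n. \tag{14}$$

Let $\mathsf h_\nu$ be the orthonormal Hermite basis for $N(0,I)$. Let $E_n$ be the squared norm of the degree-$n$ part of $\varphi$. At $\sigma^*$, Mehler's formula gives the lag-$k$ covariance $\sum_{n\ge1}E_n\beta_1^{n|k|}$. Therefore

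$$\Pi_j=\sum_{n\ge1}\omega_nE_n. \tag{15}$$

**Step 2: Adaptivity forces energy into every odd degree.** The left side of (14) equals $\langle\varphi,\mathsf k_\tau\rangle$. Here $\mathsf k_\tau$ is $z_j/\sigma_j^2$ times the density of $N(0,\mathrm{diag}\,\sigma^2)$ relative to $N(0,I)$. It is square-integrable when $\max_i|\tau s_i|<1$.

In one dimension, $\mathbb E\mathsf h_{2a}(\sqrt{1+\theta}Z)=\sqrt{p_a}\,\theta^a$, and odd degrees have mean zero. Integration by parts gives $\langle\mathsf h_\nu,\mathsf k_\tau\rangle=\mathbb E_\sigma\partial_j\mathsf h_\nu$. Let $\mathbf e_j$ be the $j$-th unit vector. Then $\mathsf k_\tau=\sum_n\tau^n\mathsf k^{(n)}$, where

$$\mathsf k^{(n)}=\sum_{|a|=n}\sqrt{2a_j+1}\,\Big(\prod_i\sqrt{p_{a_i}}\,s_i^{a_i}\Big)\mathsf h_{\mathbf e_j+2a}.$$

This has degree $2n+1$. Matching powers of $\tau$ in (14) and applying Cauchy–Schwarz gives

$$\langle\varphi,\mathsf k^{(n)}\rangle=p_n(-s_j)^n,\qquad E_{2n+1}\,\langle\mathsf k^{(n)},\mathsf k^{(n)}\rangle\ge p_n^2s_j^{2n}. \tag{16}$$

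In particular $E_1\ge1$, so $\Pi_j\ge1$.

**Step 3: Choosing the direction.** Let $Q$ be the orthogonal projection onto $\ker A$, so that $\sum_jQ_{jj}\ge d-N$. When $Q_{jj}=0$, we only need $\Pi_j\ge1$. Otherwise take $s=Q\mathbf e_j/Q_{jj}$. Then

$$s_j=1,\qquad q:=\sum_{i\ne j}s_i^2=\frac1{Q_{jj}}-1.$$

For $|a|=l$, counting pairings gives $\prod_i(2a_i-1)!!\le(2l-1)!!$. Equivalently, $\prod_ip_{a_i}\le p_l\,l!/\prod_ia_i!$. Apply this and the multinomial theorem to the coordinates $i\ne j$:

$$\langle\mathsf k^{(n)},\mathsf k^{(n)}\rangle\le B_n(q):=\sum_{l=0}^n\big(2(n-l)+1\big)p_{n-l}\,p_l\,q^l.$$

Since $B_n(0)=(2n+1)p_n$, equations (15)–(16) give

$$\Pi_j-1\ge\sum_{n\ge1}w_n\frac{B_n(0)}{B_n(q)}. \tag{17}$$

The sequence $B_n(0)$ increases, so

$$\frac{B_n(q)}{B_n(0)}\le\sum_{l\le n}p_lq^l\le(1+q)^n=Q_{jj}^{-n}. \tag{18}$$

Averaging (17) over $j$ and applying Jensen's inequality proves part 1.

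**Step 4: The exact line.** Put $\rho_n=(1+q)B_n(0)/B_n(q)$. We show that $\sum_{n\ge1}w_n(\rho_n-1)\ge0$. By (17), this gives $\Pi_j-1\ge Q_{jj}(\Pi_{\rm S}-1)$, and the bound in part 2 follows by averaging.

At $\beta_1=0.9$, evaluating the formulas of Proposition 3.5 gives

$$\Pi_{\rm S}-1<0.0979,\quad w_1>0.0559,\quad w_2>0.0153,\quad w_3>0.0066,\quad w_4>0.0036.$$

Each $w_n$ decreases in $\beta_1$, and $w_1\ge1/18$ always. So for all $\beta_1\ge0.9$,

$$\frac{w_4}{10}+\sum_{n\ge5}w_n<0.0169<\frac{w_1}3,\qquad\sum_{n\ge3}w_n<0.0267<\frac{w_1}2,\qquad\sum_{n\ge2}w_n<0.042<w_1. \tag{19}$$

Direct calculation gives

$$\rho_1=\frac{3(1+q)}{3+q},\qquad \rho_2=\frac{1+q}{1+0.4q+0.2q^2}.$$

Also $B_n(1)=n+1$, because $(1-x)^{-3/2}(1-x)^{-1/2}=(1-x)^{-2}$. There are four cases.

- **$q\le0.6$.** The middle expression in (18) is at most $(1-q)^{-1/2}\le1+q$. So every $\rho_n\ge1$.
- **$0.6\le q\le1$.** We have $\rho_1\ge4/3$ and $\rho_2\ge1$. Each $B_n$ is convex, with $B_3(1)/B_3(0)<2$ and $B_4(1)/B_4(0)<2.04$. Hence $\rho_3\ge1$ and $\rho_4\ge0.9$. Use the first inequality of (19).
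- **$1\le q\le3$.** We have $\rho_1\ge3/2$ and $\rho_2\ge1$. Use the second inequality.
- **$q\ge3$.** We have $\rho_1\ge2$. Use the third inequality.

For equality, let $A$ select $N$ coordinates. The rule $m_j/\sigma_j$ has constant gain and price $1$, by (15). Signum has constant gain and price $\Pi_{\rm S}$.

**Step 5: Stability.** We may assume $Q_{jj}>0$. We may also assume $\Pi_j\le2$, since $\Pi_{\rm S}<2$. Then $\omega_n\ge1/n$ gives $E_n\le2n$.

Rescale $s$ to unit length. The bound on $\langle\mathsf k^{(n)},\mathsf k^{(n)}\rangle$ becomes $Q_{jj}^nB_n(q)$, which lies in $[2^{-n}p_n,(2n+1)p_n]$. Hence the $n$-th coefficient of the power series $\tau\mapsto\langle\varphi,\mathsf k_\tau\rangle$ is at most $\sqrt2(2n+1)$ in absolute value.

Power series with these coefficient bounds form a compact family on the unit disc, independent of $d$. On $[-r,r]$, ours is within $\delta'/\sqrt{1-r}$ of $(1+\tau s_j)^{-1/2}$, where $s_j\in[0,1]$. By compactness and the identity theorem, each equality in (16) holds with an error that vanishes uniformly as $\delta'\to0$.

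The terms of (17) are dominated by the summable $w_n$, so finitely many of them suffice up to an error $\delta/2$. This proves part 3. ∎

### D.2. Proof of Theorem 3.9

Regard the rule as a function of $(z,g)$, where $z=m/\bar\alpha$. Put $\varphi_{\beta_1}(z)=\mathbb E\phi_{\beta_1}(z,\xi)$, with $\xi$ standard normal. Take a sequence of values of $\beta_1$ attaining the lower limit of $\Pi$. Pass to a subsequence along which $\varphi_{\beta_1}$ converges weak-$*$ in $L^\infty$, to $\varphi$.

Fix $\tau\in[0,1)$ and $p\in(0,1)$. Use the noise $\xi+J$, where $J$ equals each of $\pm\sqrt{\tau/p}$ with probability $p/2$, and is zero otherwise. Its variance is $1+\tau$. With input mean $\mu$, the stationary state is

$$z=\mu/\bar\alpha+Z+J'.$$

Here $Z$ is standard normal, $J'$ is the normalized moving average of past jumps, and $Z,J',\xi,J$ are independent. Differentiating the Gaussian densities gives

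$$\bar\alpha G(P)=\mathbb E\big[(Z+\bar\alpha\xi)\,\phi_{\beta_1}(Z+J',\xi+J)\big]=\mathbb E\big[Z\varphi_{\beta_1}(Z+J')\big]+O(\bar\alpha+p).$$

The maps $a\mapsto\mathbb E[Z\varphi_{\beta_1}(Z+a)]$ are uniformly bounded and uniformly Lipschitz. The variable $J'$ converges in law to $N(0,\tau)$. Let $\beta_1\to1$ and then $p\to0$. With $Z'$ an independent standard normal,

$$\mathbb E\big[Z\varphi(Z+\sqrt\tau Z')\big]=c\,(1+\tau)^{-1/2}.$$

This is (14) for $\varphi/c$, with $d=1$ and $s=1$. By (16), $E_{2n+1}(\varphi)\ge c^2p_n/(2n+1)$.

Return to standard Gaussian noise. There $G=\kappa$, so $\bar\alpha\kappa\to c$. The differences $u_t-\varphi_{\beta_1}(z_{t-1})$ are martingale differences with variance at most one. They change the square root of the long-run variance by at most one. Therefore

$$\sqrt\Pi\ \ge\ \frac{\big(\sum_{n\ge1}\omega_nE_n(\varphi_{\beta_1})\big)^{1/2}-\bar\alpha}{\bar\alpha\kappa}.$$

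Each Hermite coefficient of $\varphi_{\beta_1}$ converges, and $\omega_n\ge1/n$. Fatou's lemma and (7) give

$$\liminf\Pi\ge\sum_{n\ge0}\frac{p_n}{(2n+1)^2}=\frac\pi2\ln2.$$

For Signum, $\bar\alpha G(P)=\mathbb E[Z\,\mathrm{Sign}(Z+J')]\to\sqrt{2/\pi}/\mathrm{sd}(P)$ for every admissible $P$. Proposition 3.5 shows that it attains the bound. ∎
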